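\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newcommand{\G}{\overrightarrow{G}}
\newcommand{\E}{\overrightarrow{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mcv}{\mathcal{V}}
\newcommand{\mcc}{\mathcal{C}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{define}{Definition}

\title{A Short Proof of the Exact Occupancy Model for Random Linear Network Coding in Finite-buffer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the exact model of Torabkhani, Vellambi, Beirami and Fekri for Random Linear Network Coding (RLNC) over large fields in erasure networks with finite buffers. Each occupancy variable is a difference of two ranks, and one linear identity shows how a rank responds to a received packet. All three update rules of the model follow together, with an explicit error probability, for any topology and buffer sizes, as long as the source has new packets to send. We also recover the Markov chain and its throughput formula when every relay has a path to the destination and all erasure probabilities lie strictly between zero and one. Finally, we show that the state reduction stated with the model for layered networks is false in general, and we prove it when each relay has one incoming link and a path to the destination.
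\end{abstract}

\section{Introduction}\label{sec:intro}

Linear network codes attain the min-cut capacity of a network~\cite{Li}, and over a large field their coefficients may be drawn at random~\cite{Ho}. \emph{Random linear network coding} (RLNC) can also be run with little memory. In the scheme of Lun \emph{et al.}~\cite{Lun}, a relay has a fixed number of slots and adds a random multiple of each arriving packet to every slot. The performance then depends on the linear dependencies among the buffers.

This scheme was analyzed for two hops in~\cite{Lun} and for line networks in~\cite{Vellambi}, where a random buffer update is shown to create an unwanted dependency only with probability $O(1/q)$ over $\F_q$. Haeupler and M\'edard~\cite{HM} studied it in dynamic networks, charging a failure probability of at most $1/q$ to each end of a transmission, as we will do. Haeupler, Kim and M\'edard~\cite{HKM} showed that it attains the min-cut of a time-expanded graph, by a reduction to the coding theorem of~\cite{Ho}. For unlimited buffers, the ranks of sets of nodes were used as state variables in~\cite{Zhang}.

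Torabkhani, Vellambi, Beirami and Fekri~\cite{TVBF} found a finite state description for general acyclic networks. Their main result is that an \emph{occupancy vector}, indexed by the sets of relays, obeys three deterministic update rules with high probability~\cite[Lemmas 2--4]{TVBF}. These rules define a Markov chain from which the throughput is obtained. The argument given there treats the relay-to-relay rule, by following a basis of the intersection of two subspaces through several cases and sub-cases. The proofs of the other two rules are omitted, and we know of no later proof.

Our aim is to derive all three rules from one observation. We first replace intersections of subspaces by sums, so that only ranks need to be followed. We then consider the $m$ stored packets of the receiver \emph{together with} the arriving packet. If these $m+1$ vectors are independent, the new rank is evident. If they are not, any one relation among them shows that, with high probability, the update loses nothing. The computation used for this appears in Case~1 of~\cite[Appendix A]{TVBF} for a relation that does not involve the arriving packet. Admitting that packet into the relation removes Case~2, which is most of that proof. No result on flows or network codes is needed.

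A further claim, that fewer state variables suffice in layered networks, is stated without proof as Theorem~1 of~\cite{TVBF}. That claim cannot be proved as stated: it fails on the first network simulated in~\cite{TVBF}. We give the counterexample and prove a restricted version. The update rules and the Markov chain do not depend on it.

Section~\ref{sec:setup} describes the network and the coding scheme. Section~\ref{sec:model} contains the entire proof of the update rules, followed by the throughput formula. Section~\ref{sec:reduce} deals with state reduction, and Section~\ref{sec:concl} concludes.

\section{Problem Setup and Challenges}\label{sec:setup}

We use the setting of~\cite{TVBF}. The network is a directed graph $\G(V,\E)$ with a source $s$, a destination $d$, and relays $[n]=\{1,\ldots,n\}$. No link enters $s$ or leaves $d$; acyclicity will not be needed. In each epoch, every link $e$ carries one packet, which is erased with probability $\ve_e$, independently over links and epochs. Within an epoch, the links act one at a time in a fixed order.

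The source has $k$ information packets, and we identify a coded packet with its coefficient vector in $\F_q^k$. Thus the contents of $s$ span $\F_q^k$. Relay $i$ has $m_i\geq1$ slots, which initially hold zeros. The destination keeps all it receives, and we set $m_d=\infty$. A sender transmits a uniformly random vector $P$ from the span of its contents. A relay $v$ that holds $C_1,\ldots,C_{m_v}$ and receives $P$ performs the update
\begin{equation}
C_a\leftarrow C_a+\beta_aP,\qquad a=1,\ldots,m_v,
\end{equation}
with $\beta$ uniform in $\F_q^{m_v}$. All coding coefficients are drawn independently. A packet is \emph{delivered} if it increases the dimension of the span held by $d$, and the throughput is the long-run number of deliveries per epoch.

The challenge is that an update overwrites the buffer. The span held by a relay can move without growing, and its intersections with the other buffers move with it. We will avoid describing these intersections.

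\section{Exact Modeling through Ranks}\label{sec:model}

For $X\subseteq V$, let $\mcv(X)$ be the span of all packets held in $X$, and put
\[
r(X)\triangleq\dim\mcv(X),\qquad \rho(X)\triangleq r(X\cup\{d\}).
\]
We write $\mcv(u)$ for $\mcv(\{u\})$ and $S^c$ for $[n]\setminus S$. Superscripts $-$ and $+$ mark values just before and just after a reception.

\begin{define}[\cite{TVBF}]\label{def:occ}
For $S,S'\subseteq[n]$, the \emph{innovativeness} of $S$ with respect to $S'$ is
\[
I_{S\to S'}\triangleq\dim\mcv(S)-\dim\big(\mcv(S)\cap\mcv(S'\cup\{d\})\big).
\]
The \emph{occupancy vector} $b$ has the entries $b_S\triangleq I_{S\to S^c}$.\footnote{This is the precise form of the definition, given in footnote~2 of~\cite{TVBF}. For receptions at relays, that paper also uses the form without $d$. Our proof covers that form as well: apply Lemma~\ref{lem:rank} to $X$ in place of $X\cup\{d\}$.}
\end{define}

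\begin{lem}\label{lem:diff}
For $S,S'\subseteq[n]$,
\begin{align*}
b_S&=\rho([n])-\rho(S^c),\\
I_{S\to S'}&=\rho(S\cup S')-\rho(S')=b_{S'^c}-b_{(S\cup S')^c}.
\end{align*}
\end{lem}
\begin{IEEEproof}
Use $\dim A-\dim(A\cap B)=\dim(A+B)-\dim B$.
\end{IEEEproof}

It therefore suffices to know how one rank changes.

\begin{lem}\label{lem:rank}
Fix any buffer contents and any $X\subseteq V$, and let $v$ receive a packet from $u$. With probability at least $1-2/q$, we have $r^+(X)=r^-(X)+1$ if
\begin{enumerate}
\item[(i)] $v\in X$,
\item[(ii)] $\mcv^-(u)\not\subseteq\mcv^-(X)$, and
\item[(iii)] $r^-(X)-r^-(X\setminus\{v\})<m_v$,
\end{enumerate}
and $r^+(X)=r^-(X)$ otherwise.
\end{lem}
\begin{IEEEproof}
Only the contents of $v$ change, so assume $v\in X$. Let $P$ be the packet, $U=\mcv(X\setminus\{v\})$, and $W=\mcv^-(X)+\mathrm{span}\{P\}$. If (ii) fails, then $\dim W=r^-(X)$. If (ii) holds, then $\dim W=r^-(X)+1$ unless $P$ falls in a fixed proper subspace of $\mcv^-(u)$, which has probability at most $1/q$. Also, $r^-(X)\le\dim U+m_v$, with strict inequality exactly when (iii) holds. So it suffices to show that, given $P$,
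\begin{equation}\label{eq:min}
r^+(X)=\min\{\dim W,\ \dim U+m_v\}
\end{equation}
with probability at least $1-1/q$. Both terms are upper bounds on $r^+(X)$, so we need only attain one of them.

If $v=d$, then $\mcv^+(X)=W$. Otherwise, let $v$ hold $C_1,\ldots,C_{m_v}$, and compute modulo $U$. If $C_1,\ldots,C_{m_v},P$ are independent, then so are the new contents $C_a+\beta_aP$, and $r^+(X)=\dim U+m_v$. If they are dependent, fix a relation $\sum_a\lambda_aC_a=\mu P$ with $(\lambda,\mu)\neq0$. Then
\begin{equation}\label{eq:key}
\sum_a\lambda_a(C_a+\beta_aP)=\Big(\mu+\sum_a\lambda_a\beta_a\Big)P.
\end{equation}
The factor on the right is a nonzero affine function of $\beta$, so it vanishes with probability at most $1/q$. When it does not vanish, the span of the new contents contains $P$, and hence every $C_a$. Thus $\mcv^+(X)=W$.
\end{IEEEproof}

We now read off the update rules of~\cite[Lemmas 2--4]{TVBF}. The condition on $k$ below is the standing assumption of~\cite{TVBF} that the block at the source is large enough.

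\begin{thm}\label{thm:rules}
Fix any buffer contents and consider one reception. If the sender is $s$, assume $\rho^-([n])<k$. With probability at least $1-2^{n+1}/q$, the following hold for all $S\subseteq[n]$ simultaneously.
\begin{itemize}
\item[(a)] (\emph{Source-to-Relay}) On a link $(s,i)$, $b_S^+=b_S^-+1$ if $b^-_{\{i\}}<m_i$ and either $i\in S$ or $I^-_{\{i\}\to S^c\setminus\{i\}}=m_i$.
\item[(b)] (\emph{Relay-to-Relay}) On a link $(i,j)$, $b_S^+=b_S^--1$ if $i\in S$, $j\in S^c$, $I^-_{\{i\}\to S^c}>0$ and $I^-_{\{j\}\to S^c\setminus\{j\}}<m_j$.
\item[(c)] (\emph{Relay-to-Destination}) On a link $(i,d)$, $b_S^+=b_S^--1$ if $i\in S$ and $I^-_{\{i\}\to S^c}>0$. The packet is delivered exactly when $I^-_{\{i\}\to\emptyset}>0$.
\end{itemize}
In all other cases $b_S^+=b_S^-$. A packet received on a direct link $(s,d)$ is delivered.
\end{thm}
\begin{IEEEproof}
Apply Lemma~\ref{lem:rank} to the $2^n$ sets $X\cup\{d\}$ with $X\subseteq[n]$, and let $\delta(X)=\rho^+(X)-\rho^-(X)$. The number of deliveries is $\delta(\emptyset)$, and Lemma~\ref{lem:diff} gives
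\begin{equation}\label{eq:delta}
b_S^+-b_S^-=\delta([n])-\delta(S^c).
\end{equation}

If the sender is $s$, condition (ii) always holds. On $(s,i)$, therefore, $\delta(X)=1$ exactly when $i\in X$ and $I^-_{\{i\}\to X\setminus\{i\}}<m_i$. For $X=[n]$ this reads $b^-_{\{i\}}<m_i$. Definition~\ref{def:occ} gives $b^-_{\{i\}}\le I^-_{\{i\}\to X\setminus\{i\}}\le m_i$, so $\delta(S^c)\le\delta([n])$, and (a) follows. On $(s,d)$, every $\delta(X)$ equals $1$.

If the sender is a relay $i$, condition (ii) reads $I^-_{\{i\}\to X}>0$, which forces $i\notin X$. Hence $\delta([n])=0$. For $X=S^c$, conditions (i)--(iii) are those listed in (b) when the receiver is $j$. When the receiver is $d$, conditions (i) and (iii) are automatic, and we get (c).
\end{IEEEproof}

By Lemma~\ref{lem:diff}, every condition in these rules is a function of $b^-$. The rules thus define a Markov chain started at $b=0$. Let $l\in\{0,1\}^{\E}$ indicate the links that succeed in an epoch, and let $\Pr(l)=\prod_{e:l_e=0}\ve_e\prod_{e:l_e=1}(1-\ve_e)$. If $T_e$ is the $0$--$1$ matrix of the rule for link $e$, the transition matrix is
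\begin{equation}
\T=\sum_l\Pr(l)\prod_{e:l_e=1}T_e,
\end{equation}
with the product taken in the order of the links. Let $\mathfrak{N}(l,b)$ be the number of deliveries that the rules prescribe for realization $l$ in state $b$. By a union bound, if $k\geq|\E|t$, then RLNC follows this chain for $t$ epochs with probability at least $1-2^{n+1}|\E|t/q$. The steady state is handled by standard Markov chain arguments.

\begin{thm}\label{thm:chain}
Suppose that every relay has a directed path to $d$ and that $0<\ve_e<1$ for all $e$. On the states reachable from $0$, the chain is finite, irreducible and aperiodic. If $\pi$ is its stationary distribution, its throughput is almost surely
\begin{equation}\label{eq:C}
\mcc(\G)=\sum_{b,l}\pi(b)\Pr(l)\,\mathfrak{N}(l,b).
\end{equation}
Moreover, if $k\geq|\E|t$, the number $D_t$ of packets delivered by RLNC over $\F_q$ in $t$ epochs satisfies
\begin{equation}\label{eq:err}
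\Big|\frac{\mathbb{E}[D_t]}{t}-\mcc(\G)\Big|\le K\Big(\frac1q+\frac1t\Big),
\end{equation}
where $K$ does not depend on $q$, $k$ or $t$.
\end{thm}
\begin{IEEEproof}
The argument is given in Appendix~\ref{app:chain}.
\end{IEEEproof}

\section{State Size Reduction and Its Limits}\label{sec:reduce}

The chain has $2^n-1$ variables, since $b_\emptyset=0$. Let $\mathscr{A}$ consist of the sets $S\subseteq[n]$ such that each relay in $S^c$ can reach $d$ through relays in $S^c$. Let $\mathcal{N}$ be the class of layered networks, in which every link lowers the hop distance to $d$ by one. Theorem~1 of~\cite{TVBF} asserts that, for networks in $\mathcal{N}$, the variables $b_S$ with $S\in\mathscr{A}$ describe the system completely.

Consider Network~1 of~\cite{TVBF}, which lies in $\mathcal{N}$ and has the links
\[
(s,1),\ (1,2),\ (1,3),\ (2,4),\ (3,4),\ (4,d).
\]
Note that $\{1,3\}\in\mathscr{A}$.

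\begin{thm}\label{thm:counter}
In Network~1, with any common buffer size $m\geq1$ and all $\ve_e\in(0,1)$, the chain has two reachable states that agree on every $S\in\mathscr{A}$, but give different values of $b_{\{1,3\}}$ after a reception on $(3,4)$. Moreover, some sequence of channel realizations yields different numbers of deliveries from the two states.
\end{thm}
\begin{IEEEproof}
We describe two runs with at most one reception per epoch, so the order of the links plays no role. The runs use the same coefficients for their common receptions. Take $q$ and $k$ large, and choose coefficients for which the conclusion of Lemma~\ref{lem:rank} holds for every set at every step of both runs.

Both runs begin with $m$ receptions on $(s,1)$, then $m$ on $(1,3)$, then $m$ on $(3,4)$. Relays $1$, $3$ and $4$ now span the same $m$-dimensional space $U$. Next, Run~I has a reception on $(1,2)$, while Run~II is idle. Thus $L=\mcv(2)\subseteq U$ has dimension $1$ in Run~I and $0$ in Run~II. Both runs continue with $(s,1)$ and then $(1,3)$, after which
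\[
r([4])=r(\{3,4\})=m+1,\quad \mcv(4)=U,\quad \mcv(d)=0.
\]
These are the two states. The buffers differ only at relay~$2$. For $S\in\mathscr{A}$, the set $S^c$ is empty or contains relay~$4$, whose span contains $L$. Hence $\rho(S^c)$, and with it $b_S$, is the same in both runs.

Now let $(3,4)$ succeed, and apply Lemma~\ref{lem:rank} to $X=\{2,4\}$. Conditions (i) and (ii) hold in both runs. Condition (iii) reads $m-\dim L<m$ and holds only in Run~I. So $b_{\{1,3\}}$ falls to $0$ in Run~I and stays at $1$ in Run~II.

Continue with $m$ receptions on $(4,d)$. They deliver $m$ packets and leave $\mcv(d)=\mcv(4)$. Finish with $(2,4)$ and then $(4,d)$. In Run~I we have $L\not\subseteq\mcv(d)$, so these two receptions deliver one more packet. In Run~II relay~$2$ is empty, and they deliver none.
\end{IEEEproof}

Averaging over the erasures does not repair the claim. If every link succeeds with a small probability $p$, then $b_{\{1,3\}}$ falls to $0$ in one epoch with probability $2p+O(p^2)$ from the first state, through $(1,2)$ or $(3,4)$. From the second state the probability is $p+O(p^2)$, through $(1,2)$ only.

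The obstacle is that condition (iii) deletes the receiver from $S^c$, which can cut other relays off from $d$. This points to a valid statement. Call a family $\mathscr{F}$ of subsets of $[n]$ \emph{closed} if it contains $\emptyset$ and $[n]$ and has the following property: for every $S\in\mathscr{F}$ and every link $(u,v)$ from $S\cup\{s\}$ to $S^c\cup\{d\}$, both $S\setminus\{u\}$ and $(S\cup\{v\})\setminus\{d\}$ belong to $\mathscr{F}$.

\begin{thm}\label{thm:closed}
If $\mathscr{F}$ is closed, then in the chain the variables $b_S$, $S\in\mathscr{F}$, together with the channel realization, determine their own next values and the number of deliveries. If every relay has exactly one incoming link and a directed path to $d$, then $\mathscr{A}$ is closed.
\end{thm}
\begin{IEEEproof}
Let $S\in\mathscr{F}$. A reception on $(u,v)$ has $\delta(S^c)=0$ unless the link goes from $S\cup\{s\}$ to $S^c\cup\{d\}$. For such a link, (i) holds. By Lemma~\ref{lem:diff}, (ii) says that $u=s$ or $b_S>b_{S\setminus\{u\}}$, and (iii) says that $v=d$ or $b_{S\cup\{v\}}-b_S<m_v$. So the tracked variables determine $\delta(S^c)$ for all $S\in\mathscr{F}$, including $\delta([n])$ and $\delta(\emptyset)$. The first claim follows from (\ref{eq:delta}).

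For the second claim, $\mathscr{A}$ contains $\emptyset$ and $[n]$. Take $S\in\mathscr{A}$ and a link $(u,v)$ as above. If $u$ is a relay, it reaches $d$ through $v$, so $S\setminus\{u\}\in\mathscr{A}$. If $v$ is a relay, its only incoming link starts outside $S^c$. No path within $S^c$ from another relay can then use $v$, so $S\cup\{v\}\in\mathscr{A}$.
\end{IEEEproof}

In Network~1, adding to $\mathscr{A}$ the complements of $\{2\}$, $\{3\}$, $\{1,2\}$ and $\{1,3\}$ gives a closed family. Thus $11$ of the $15$ variables suffice, whereas the $7$ indexed by $\mathscr{A}$ do not.

\section{Conclusion and Future Work}\label{sec:concl}

The three update rules for finite-buffer RLNC are instances of one rule for ranks, whose proof rests on the identity (\ref{eq:key}). The reduction to the variables indexed by $\mathscr{A}$ holds for layered networks in which each relay has one incoming link, and it can fail when two paths merge at a relay. We have not determined the smallest sufficient set of variables for a given network. It may be smaller than any closed family, because the reachable states can satisfy additional relations.

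\appendices
\section{Proof of Theorem~\ref{thm:chain}}\label{app:chain}

We use the following standard facts~\cite{Feller}. If a finite Markov chain has a single closed communicating class and that class is aperiodic, then the chain has a unique stationary distribution. From every initial state, its law converges to that distribution geometrically, and time averages converge almost surely to stationary averages.

Let $\Omega$ be the set of occupancy vectors of all possible buffer contents, over all $k$ and all $q>2^{n+1}$. It is finite, since $0\le b_S\le b_{[n]}\le\sum_im_i$. The rules map $\Omega$ into itself, because after enlarging $k$ if necessary, the conclusion of Theorem~\ref{thm:rules} holds with positive probability.

We claim that every $b\in\Omega$ leads to $0$. Any one link is the only success of an epoch with positive probability. Call a relay $i$ \emph{active} if $I_{\{i\}\to\emptyset}>0$. If $b\neq0$, then $b_{[n]}>0$, so some relay is active. Choose an active relay $i$ nearest to $d$. If $(i,d)$ is a link, a reception on it lowers $b_{[n]}$ by rule~(c). Otherwise, the next relay $j$ on a shortest path to $d$ is inactive, so $I_{\{j\}\to\emptyset}=0$ and $I_{\{i\}\to\{j\}}>0$. By rule~(b), a reception on $(i,j)$ lowers $b_{[n]\setminus\{j\}}$ and preserves $b_{[n]}$, which makes $j$ active. Repeating these steps brings $b_{[n]}$, and hence $b$, to $0$.

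The states reachable from $0$ therefore form the only closed communicating class in $\Omega$. It is aperiodic, since an epoch in which all packets are erased changes nothing. Taking time averages for the chain of pairs $(b,l)$ gives (\ref{eq:C}).

For (\ref{eq:err}), write $\mcc=\mcc(\G)$ and $g(b)=\sum_l\Pr(l)\mathfrak{N}(l,b)$. The series $h=\sum_{\tau\geq0}(\T^\tau g-\mcc)$ converges on $\Omega$, does not depend on $q$ or $k$, and satisfies $g+\T h-h=\mcc$. We may assume $q>2^{n+1}$, as smaller fields are covered by enlarging $K$. Let $b(\tau)\in\Omega$ be the actual occupancy vector after $\tau$ epochs. Since $k\geq|\E|t$, we have $\rho([n])<k$ before every reception in the first $t$ epochs. By Theorem~\ref{thm:rules}, each of these epochs follows the rules except with probability at most $2^{n+1}|\E|/q$, whatever the buffers hold at its start. Both $h$ and the number of deliveries per epoch are bounded, so for $0\le\tau<t$,
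\[
\mathbb{E}\big[D_{\tau+1}-D_\tau+h(b(\tau+1))-h(b(\tau))\big]=\mcc+O(1/q),
\]
uniformly in $\tau$ and $k$. Summing over $\tau$ and dividing by $t$ proves (\ref{eq:err}).\hfill$\blacksquare$

\end{document}
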